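\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\m}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Uncensoring intervals: a sharp exchange rate between censoring mechanisms for smooth densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clinical events are detected only at visits, each event time is replaced by an interval, and the usual tools for uncertainty quantification lose their input. A natural remedy is to generate synthetic exact values. We determine how many can be generated if their joint law must be close in total variation to that of a genuine sample. We assume that event times and covariates have a density on $[0,1]^d$ that is bounded away from zero and lies in a known Sobolev ball of order $s>d/2$, and that censoring is non-informative and at most polynomially ill-posed. The censoring mechanism may be unknown and arbitrarily irregular, may change with the sample size, and need never reveal an exact value. We prove that $n$ such observations can be converted into $m=n^{O(1)}$ observations from any prescribed mechanism, including no censoring, if and only if they are asymptotically at least as powerful for every test between two densities, up to a factor $1+o(1)$ in $m$. Complete-data conformal and tolerance regions thereby extend to multivariate interval data with vanishing loss of validity. With uniform inspection, $n$ current status observations are worth of order $n^{s/(s+1)}$ exact ones, which for $s>1$ no i.i.d.\ resampling method attains. For $d=1$ and $s<1/2$ the conversion theorem fails.
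\end{abstract}

\section{Introduction}

Many outcomes in biomedical research are times to events that nobody sees happen. The onset of a disease is placed between the last negative examination and the first positive one, and a patient followed for several conditions contributes a box in place of a point. Predictions for such patients need a measure of uncertainty. The standard devices for this purpose, tolerance regions \citep{wilks,tukey} and conformal prediction \citep{vovk}, require exact values.

\citet{gkm} proposed to supply the missing values by resampling. Their algorithm \texttt{uncervals} maps each interval through a fitted distribution function, spreads unit mass uniformly over the image, and draws from the resulting \emph{interval measure}. The draws then stand in for the unobserved conformity scores. The authors suggest using them for goodness-of-fit testing and variable selection as well, and they leave open the construction of tolerance regions and the case of multivariate intervals.

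All these uses rest on one question. \emph{Can interval-censored data be turned into data that no statistical procedure can distinguish from an uncensored sample, and how large can that sample be?} A positive answer transfers every complete-data guarantee at once. There are two difficulties. The data may contain no exact value that could be retained or reweighted. Also, the law of the visits is unknown and may be too irregular to estimate, while only the two visits around the event are on record.

One obstruction is evident. If $m$ exact observations distinguish two densities better than $n$ censored ones do, the censored sample cannot imitate the exact one. We show that for smooth densities this is the only obstruction. Our main contributions are the following.

\begin{enumerate}
\item \textbf{A sharp comparison theorem.} For densities bounded away from zero with Sobolev smoothness $s>d/2$, and for any unknown non-informative mechanism that is at most polynomially ill-posed, one variational formula gives the number of observations that can be synthesized under any prescribed mechanism. For outputs of polynomial size, the formula is sharp including its constant (Theorems \ref{th:upper} and \ref{th:lower}). Knowing the mechanism would not improve that constant.
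\item \textbf{Predictive regions.} Under the same conditions, every complete-data conformal or tolerance region has a version for multivariate interval data with covariates, and its guarantee survives up to the total variation error (Corollary \ref{co:regions}).
\item \textbf{Inspection designs.} We evaluate the formula for current status data and for $K$ equally spaced or Poisson visits. For one event time without covariates, censoring costs a vanishing fraction of the sample under either visit schedule exactly when $K\gg n^{1/(2s)}$. Below that level, irregular visits can be polynomially more valuable than regular ones (Theorem \ref{th:rates}).
\end{enumerate}

\subsection{Paper structure}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} gives the setup, the algorithm, its guarantees and two negative results. Section \ref{sec:disc} discusses limitations. The paper is theoretical, and the proofs are in the appendices.

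\subsection{Related work}\label{sec:related}

\citet{candes} developed conformal prediction for right-censored outcomes. For intervals, \citet{liu} obtain finite-sample coverage without independent censoring by covering the whole interval, and \citet{loots} build predictive bounds around the self-consistent estimator. These papers, like \citet{gkm}, study particular predictive statements. We study the joint law of the whole synthetic sample.

Our problem is to compute a deficiency in the sense of \citet{lecam}. For Gaussian linear models with known covariance, one experiment can simulate another exactly when its information matrix is larger \citep{hansen}. For general channels, domination of all pairwise $\chi^2$ divergences characterizes the ``less noisy'' order, which is weaker than simulability \citep{makur}. The closest nonparametric results are the equivalence of uncensored density estimation and white noise for $s>1/2$ \citep{nussbaum,bclz,ray} and its failure at the boundary \citep{bz}. Their proofs use quantile couplings on dyadic intervals, a structure that arbitrary overlapping boxes lack. \citet{axelrod} ask how much an uncensored sample can be enlarged, and show that generating data can be easier than estimating its law. We are not aware of a published comparison theorem for unknown interval-censoring mechanisms.

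Several tools below have earlier sources. Gaussian splitting and perturbed kernels are used in reductions between statistical models \citep{bbh,lou}. Multipliers with prescribed moments come from the wild bootstrap \citep{mammen}, and Lemma \ref{le:compare} is a Lindeberg argument. The deterministic iteration is a damped form of the regularized Newton method of \citet{baku}. The main new step is to run this iteration on the unknown population likelihood, while holding only a Gaussian observation of each iterate.

\section{Synthetic samples for interval-censored targets}\label{sec:main}

\subsection{Setup and notation}

The complete record $Z\in[0,1]^d$ of a patient consists of event times and covariates. We observe a box $Y$ containing $Z$, whose sides may be single points. For one event time, $Y=\{X\}\times(L,U]$. Write $\bar g(y)$ for the average of a function $g$ under the uniform distribution on the box $y$.

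Let $\|\cdot\|_s$ be the Hilbert norm of the Sobolev space $H^s([0,1]^d)$, so that $\|\cdot\|_0$ is the $L^2$ norm. Let $\mathcal H$ be the subspace of functions with integral zero. For known $s>0$, $R>0$ and $0<b<1$, the density of $Z$ belongs to
\[
\F=\{f\in 1+\mathcal H:\ \|f-1\|_s\le R,\ \ b\le f\le 1/b\}.
\]

\begin{ass}[Non-informative censoring]\label{as:car}
When $Z$ has density $f$, the box $Y$ has law $Q_f(dy)=\bar f(y)Q(dy)$. Here $Q$ is a probability measure on boxes with $\int\bar g\,dQ=\int g$ for all bounded Borel $g$.
\end{ass}

We call any such $Q$ a \emph{mechanism}. Assumption \ref{as:car} is the likelihood form of coarsening at random \citep{gill}. It holds whenever the visits are independent of the event times given the covariates, whatever their number and law. The mechanism $Y=\{Z\}$ is denoted by $\ex$.

\begin{ass}[Polynomial ill-posedness]\label{as:poly}
For a known $\kappa\in(0,1)$ and all $g\in\mathcal H$,
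\[
n^{\kappa}\|g\|_0^2\le n\int\bar g^2\,dQ+\|g\|_s^2 .
\]
\end{ass}

This says that two densities in $\F$ which the data cannot separate are within $O(n^{-\kappa/2})$ of each other in $L^2$. It requires no smoothness of $Q$ and no exact observations.

A \emph{converter} is a Markov kernel $\mathsf K$ that maps $n$ boxes to $m$ boxes. Its error, for a source mechanism $Q$ and a target mechanism $Q'$, is
\[
\mathrm{err}(\mathsf K)=\sup_{f\in\F}\TV\big(\mathsf K Q_f^{\otimes n},\,(Q'_f)^{\otimes m}\big).
\]
Algorithm \ref{alg} outlines our converter, and Appendix \ref{ap:upper} specifies every step.

\begin{algorithm}[ht]
\caption{Conversion of an interval-censored sample}\label{alg}
\begin{algorithmic}[1]
\Require $Y_1,\dots,Y_n$, the target $Q'$, the size $m$
\State Split the data into $O(\log n)$ small batches and one large batch, of Poisson sizes.
\State Draw a Gaussian vector $G_0$ centred at $\theta_0=0$.
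\For{$t=0,\dots,t_*-1$}
\State From $G_t$ and fresh small batches, generate a Gaussian vector $G_{t+1}$ centred at the next damped Newton iterate $\theta_{t+1}$ of the penalized \emph{expected} log-likelihood.
\EndFor
\State Take one undamped step with the large batch. This gives a Gaussian vector with mean close to $f-1$ and known covariance.
\State From it, generate the sufficient statistic of an exponential family that approximates a Poisson sample from $Q'_f$.
\State Draw that sample given the statistic, and return $m$ of its points.
\end{algorithmic}
\end{algorithm}

The iterates $\theta_t$ depend on $f$ and $Q$ and are never computed. Because $G_t$ is Gaussian with known covariance, smooth functions of $\theta_t$ can be estimated with bias of arbitrarily high order. This removes the need to estimate $Q$.

\subsection{Statistical theory: the exchange rate}

The Fisher information of one box in the direction $g\in\mathcal H$ is
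\[
\I^Q_f(g)=\int \bar g^2/\bar f\;dQ .
\]
By the Cauchy--Schwarz inequality it is at most $\I_f^{\ex}(g)=\int g^2/f$. At $f=1$ it is the quadratic form of the operator that censors a point and redraws it uniformly in its box. That operator is the population version of the interval measure.

\begin{definition}
For $0<\epsilon\le1$, the exchange rate $\m_n(Q,Q',\epsilon)$ is the supremum of all real $m$ such that
\begin{equation}\label{eq:rate}
m\,\I_f^{Q'}(g)\le n\,\I_f^{Q}(g)+\epsilon^2\|g\|_s^2\qquad\text{for all }f\in\F,\ g\in\mathcal H .
\end{equation}
\end{definition}

\subsubsection{Attainability and optimality}

In the next two theorems $\eta\in(0,1)$ and $\epsilon\in(0,1]$ are fixed, and the constants $c,C>0$ depend only on $\F$. The threshold $n_0$ depends only on $\F,\kappa,\eta,\epsilon$. In particular, both mechanisms may vary with $n$.

\begin{theorem}[Attainability]\label{th:upper}
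Let $s>d/2$, $n\ge n_0$ and $m\le n^{1/\kappa}$. For every mechanism $Q'$ there is a single converter $\mathsf K$ such that
\[
\mathrm{err}(\mathsf K)\le C\epsilon
\]
for every $Q$ that satisfies Assumptions \ref{as:car} and \ref{as:poly} and $m\le(1-\eta)\,\m_n(Q,Q',\epsilon)$.
\end{theorem}

\begin{theorem}[Optimality]\label{th:lower}
Let $s>d/2$ and $n\ge n_0$. Let $Q$ satisfy Assumptions \ref{as:car} and \ref{as:poly}, and let $Q'$ be any mechanism. If $m\ge(1+\eta)\,\m_n(Q,Q',\epsilon)$, there are $f_0,f_1\in\F$ with
\begin{equation}\label{eq:gap}
\TV\big((Q'_{f_0})^{\otimes m},(Q'_{f_1})^{\otimes m}\big)-\TV\big(Q_{f_0}^{\otimes n},Q_{f_1}^{\otimes n}\big)\ge 2c\,\eta^2\epsilon .
\end{equation}
Hence every converter has error at least $c\,\eta^2\epsilon$, even if it is allowed to depend on $Q$.
\end{theorem}

Total variation distance measures the performance of the best test between two hypotheses. The theorems therefore give a criterion that involves only such tests.

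\begin{corollary}[Two-point criterion]\label{co:two}
Let $s>d/2$. Let $Q$, $Q'$ and $m_0\le n^{1/\kappa}$ depend on $n$, with $Q$ satisfying Assumptions \ref{as:car} and \ref{as:poly}. Write $m=\lfloor(1-\eta)m_0\rfloor$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1)$ there are converters with output size $m$ and error tending to zero.
\item[(ii)] For every $\eta\in(0,1)$, the supremum over $f_0,f_1\in\F$ of the left side of \eqref{eq:gap} tends to zero.
\end{enumerate}
\end{corollary}

\subsubsection{Predictive and tolerance regions}

Applying a map cannot increase total variation distance, so the next statement is immediate.

\begin{corollary}\label{co:regions}
Under the conditions of Theorem \ref{th:upper} with $Q'=\ex$, let $Z_1^*,\dots,Z_m^*$ be the output. For any measurable rule $\mathcal C$ that builds a region from $m$ complete records, the law of the content $\int_{\mathcal C(Z_1^*,\dots,Z^*_m)}f$ is within total variation $C\epsilon$ of its law under a genuine sample from $f$.
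\end{corollary}

For example, fit a conformity score on part of the synthetic sample, and threshold it at the $j$th smallest of $l$ remaining scores. If the score has no atoms, the content of the region is within $C\epsilon$ of the $\mathrm{Beta}(j,l+1-j)$ law. A real new patient is then covered with probability within $C\epsilon$ of $j/(l+1)$. Neither statement requires a correctly specified score, and both hold for several event times at once. The level and power of complete-data tests transfer in the same way.

\subsubsection{Rates for inspection designs}

Put $m_n^*=\m_n(Q,\ex,1)$, so that $\epsilon^2m_n^*\le\m_n(Q,\ex,\epsilon)\le m_n^*$. By the two theorems, $o(m_n^*)$ exact observations can be produced with vanishing error, while $2m_n^*$ cannot.

\begin{theorem}\label{th:rates}
Let $s>d/2$. Each of the following designs satisfies Assumption \ref{as:poly} for some $\kappa$ and all large $n$.
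\begin{enumerate}
\item[(a)] Suppose $q\ge1$ event times are inspected once each, and the other $d-q$ coordinates are observed covariates. If the $q$ inspection times have a conditional joint density bounded below on $[0,1]^q$, then $m_n^*\asymp n^{s/(s+q)}$.
\item[(b)] Suppose $d=1$, and there are $K$ visits, spaced $1/K$ apart with a uniform random offset for each patient. For $1\le K\le n^{1/(2s)}$,
\[
m_n^*\asymp n^{s/(s+1)}+K^{2s}.
\]
\item[(c)] Suppose $d=1$, and visits form a Poisson process of rate $K$. For $1\le K\le n^{1/(2s)}$,
\[
m_n^*\asymp\big\{nK^2\log(1+n/K^{2s})\big\}^{s/(s+1)} .
\]
\end{enumerate}
For designs (b) and (c) with an arbitrary sequence $K\ge1$, one can produce $\lfloor(1-\eta)n\rfloor$ exact observations with vanishing error for every $\eta\in(0,1)$ if and only if $K/n^{1/(2s)}\to\infty$.
\end{theorem}

Take $s=2$. One uniform inspection per patient is worth $n^{2/3}$ exact observations. Scheduling $n^{1/6}$ equally spaced visits leaves this order unchanged, because a perturbation with the period of the schedule remains nearly invisible. The same number of Poisson visits raises it to $n^{8/9}(\log n)^{2/3}$.

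\subsection{Technical considerations}

Bootstrap methods, including draws from the interval measure, return values that are i.i.d.\ given the data. Such values carry the estimation noise as well as fresh sampling noise, and the excess can be detected.

\begin{propo}\label{pr:boot}
Let $d=1$ and $s>1/2$, with one uniform inspection. Suppose a converter draws $m$ i.i.d.\ values from some data-dependent distribution. If $m/n^{(4s+1)/(4s+6)}\to\infty$, its error exceeds $1/10$ for all large $n$.
\end{propo}

For $s>1$ this exponent is smaller than $s/(s+1)$. The next result shows that the smoothness threshold cannot be lowered when $d=1$.

\begin{propo}\label{pr:rough}
Let $d=1$ and $0<s<1/2$, with one uniform inspection. Then $m_n^*\asymp n^{s/(s+1)}$ still holds. However, if $m\ge n^{\beta}$ for a fixed $\beta>2s/3$, the error of every converter to $m$ exact observations tends to one.
\end{propo}

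Here $2s/3<s/(s+1)$, so the conclusion of Theorem \ref{th:upper} fails.

Finally, the user need not know the exchange rate. Only the last stage of the construction uses $m$, through inequality \eqref{eq:check} below. Both sides of that inequality are computed from the data, so an admissible output size can be read off.

\section{Discussion}\label{sec:disc}

For smooth densities, the value of an interval-censored sample relative to any other design is decided by tests between two densities. It can be realized from the observed intervals alone. This gives a precise form to the resampling idea of \citet{gkm}, and extends it to multivariate tolerance regions.

The result has limitations. It is asymptotic, it requires a known smoothness class for the joint density of times and covariates, and Assumption \ref{as:poly} excludes designs that leave part of the density unidentified. We do not claim that the final conditional draw can be made in polynomial time. Also, a synthetic sample must serve all analyses at once, so a method tailored to one quantity can be more accurate. Adaptation to $s$, practical converters and a general formula for $s\le d/2$ are not addressed here.

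\appendix

\section{Auxiliary lemmas}

All statements hold for large $n$, uniformly in $f,Q,Q'$. Unless stated otherwise, constants may depend on $\F,\kappa,\eta,\epsilon$ and on a large fixed integer $k$, which is chosen last. We write $\rho=n^{-c}$, where $c>0$ does not depend on $k$ and may be lowered a fixed number of times. The symbol $\tilde O$ hides powers of $\log n$. A quantity is \emph{negligible} if it is smaller than every power of $n$, and an event is \emph{likely} if its complement has negligible probability. If an instruction cannot be carried out, the converter returns an arbitrary value. Set
\[
\sigma=\log^4n,\qquad p=\sigma^{-10}.
\]

An observation $N(\theta,S)$ with known $S$ can be turned into $N(\theta,S')$ for $S'\succeq S$, by adding noise. It can also be \emph{split} into independent observations $N(\theta,S_j)$ when $\sum_jS_j^{-1}\preceq S^{-1}$. To do so, generate their precision-weighted mean, and then sample them given this sufficient statistic.

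Let $\nu$ be a measure on boxes and $a$ a map from boxes to a Euclidean space. Write $a_i=a(Y_i)$, and $|\nu|$ for the total mass. We call $(\nu,a)$ \emph{diffuse} if the dimension is $n^{O(1)}$ and
\[
|\nu|\le 2n^{1/\kappa},\qquad \sup_y\|a(y)\|\le\rho,\qquad \int aa^\top d\nu\preceq CI .
\]
We use the matrix Bernstein inequality \citep{tropp}. For independent centred symmetric $D\times D$ matrices $X_i$ with $\|X_i\|\le B$ and $\|\sum\E X_i^2\|\le v$, it states that $\PP(\|\sum X_i\|\ge t)\le2D\exp\{-t^2/(2v+2Bt/3)\}$. It extends to Poisson sums by a binomial limit. Suppose $(\nu,a)$ is diffuse, $\{Y_i\}$ is a Poisson process with intensity $\nu$, and $w=\tilde O(1)$. Then $B,v=\tilde O(\rho^2)$, so after halving $c$ it is likely that
\begin{equation}\label{eq:bern}
\Big\|\sum_iw(Y_i)a_ia_i^\top-\int w\,aa^\top d\nu\Big\|\le\rho .
\end{equation}
The same holds with marks, and when the intensity is multiplied by $\tilde O(1)$.

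Define Hermite polynomials by $\exp(z\xi-vz^2/2)=\sum_j\He_j(\xi;v)z^j/j!$. Fix a diffuse pair, a vector $w_0$ and a symmetric matrix $\Sigma$. A \emph{scheme} consists of functions $\beta_1(y),\beta_2(y)$ and measures $\Lambda_y(d\xi,dv)$ on $\mathbb R\times[0,\infty)$, with $\beta_1$, $\beta_2$, $|\Lambda_y|$, $\xi$ and $v$ all $\tilde O(1)$. Its output is obtained by drawing a Poisson process $\{(Y_i,\xi_i,v_i)\}$ with intensity $\nu(dy)\Lambda_y(d\xi,dv)$, and then a vector from
\begin{equation}\label{eq:scheme}
N\Big(w_0+\int\beta_1a\,d\nu+\sum_i\xi_ia_i,\ \ \Sigma+\int\beta_2\,aa^\top d\nu-\sum_iv_ia_ia_i^\top\Big).
\end{equation}
We require the expectation of this covariance matrix to be at least $c_0I$ for a constant $c_0>0$. Eigenvalues below $c_0/4$ are raised to $c_0/4$. By \eqref{eq:bern}, this changes nothing on a likely event. The \emph{cumulants} of the scheme are
\[
c_j(y)=\beta_j(y)+\int\He_j(\xi;v)\,d\Lambda_y,\qquad j\ge1,
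\]
where $\beta_j=0$ for $j\ge3$.

\begin{lemma}\label{le:compare}
Suppose two schemes have the same $\nu,a,w_0,\Sigma$, and their cumulants of orders $1,\dots,k$ differ by $\tilde O(\rho^{k+1})$ uniformly in $y$. If $k$ is large enough, their outputs are within total variation $n^{-2}$.
\end{lemma}

\begin{proof}
Fix a Borel set. Let $\Gamma(x,S)$ be its probability under $N(x,S)$, after raising the eigenvalues of $S$ as above. This function is bounded and has Lipschitz constant $n^{O(1)}$. On $\{S\succ c_0I/4\}$ it is smooth, and its derivatives in $x$ along $a$ satisfy $|\partial_a^j\Gamma|\le C_j\|a\|^j$. Its derivative in $S$ along $aa^\top$ there equals $\frac12\partial_a^2\Gamma$.

Let $S\succeq c_0I/2$ and $\chi(z)=\Gamma(x+z\xi a,S-z^2vaa^\top)$ for $0\le z\le1$. Then $\chi'(z)=(\xi\partial_a-zv\partial_a^2)\Gamma$. It follows that $\chi^{(j)}(0)=\He_j(\xi;v)\partial_a^j\Gamma(x,S)$, and that each term of $\chi^{(k+1)}(z)$ contains at least $k+1$ derivatives $\partial_a$. Taylor's formula gives
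\begin{align*}
\mathcal L_y\Gamma&:=\beta_1\partial_a\Gamma+\tfrac12\beta_2\partial_a^2\Gamma+\int\{\Gamma(x+\xi a,S-vaa^\top)-\Gamma(x,S)\}\,d\Lambda_y\\
&=\sum_{j=1}^k\frac{c_j(y)}{j!}\partial_a^j\Gamma+\tilde O(\rho^{k+1}).
\end{align*}
Interpolate linearly between the two schemes. Let $(x_t,S_t)$, $0\le t\le1$, be the random mean and covariance in \eqref{eq:scheme}. For Poisson processes $\Pi_t$ with finite intensities $(1-t)\pi_0+t\pi_1$ and bounded $F$,
\[
\frac d{dt}\E F(\Pi_t)=\int\E\{F(\Pi_t+\delta_z)-F(\Pi_t)\}\,(\pi_1-\pi_0)(dz)
\]
\citep[Section 19.1]{last}. Hence the Lipschitz function $t\mapsto\E\Gamma(x_t,S_t)$ has derivative
\[
\int\E\big[(\mathcal L'_y-\mathcal L_y)\Gamma(x_t,S_t);\ S_t\succeq c_0I/2\big]\,\nu(dy)
\]
almost everywhere, apart from a contribution of the complementary event, which is negligible by \eqref{eq:bern}. The display is $\tilde O(|\nu|\rho^{k+1})$. Integrate over $t$ and take $k$ large.
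\end{proof}

The next lemma produces cumulants that depend on an unknown parameter, at a vanishing cost in variance.

\begin{lemma}\label{le:inject}
Let $(\nu,a)$ be diffuse, let $G\sim N(\theta,\sigma^2I)$, and suppose $x(y)=\ip{a(y)}{\theta}$ satisfies $|x|\le\rho$. Let $r_j(y,x)$, $1\le j\le k$, be known functions whose $x$-derivatives of orders $0,\dots,k+1$ are bounded for $|x|\le1$, with
\[
r_1(y,0)=\partial_xr_1(y,0)=r_2(y,0)=0 .
\]
From $G$ and an independent Poisson process with intensity $p\nu$, one can generate, up to negligible total variation and without knowing $\theta$ or $\nu$, a Poisson process with intensity $\nu(dy)\Lambda_y(d\xi,dv)$. Here $|\Lambda_y|=p$, $v=\sigma^8$, $|\xi|\le C\sigma^4$, and
\[
\int\He_j(\xi;v)\,d\Lambda_y=r_j(y,x(y))+\tilde O(\rho^{k+1}),\qquad1\le j\le k .
\]
In particular, $\int v\,d\Lambda_y=\sigma^{-2}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:bern}, it is likely that $\sum_ia_ia_i^\top\preceq C_1pI$. Given such points, $(\ip{a_i}{G})_i$ has covariance at most $\tau^2I$, where $\tau^2=C_1\sigma^{-8}$. Add noise and divide by $\tau$ to obtain independent variables $N_i\sim N(x(Y_i)/\tau,1)$.

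Let $N$ be standard normal. For bounded $e$, the function $z\mapsto\E e(z+N)$ has bounded derivatives, and its $j$th derivative at zero is $\E[e(N)\He_j(N;1)]$. The Hermite polynomials are linearly independent on $[-1,1]$. We can therefore choose bounded $e_0,\dots,e_k$ with $\E e_l(z+N)=z^l+O(|z|^{k+1})$.

Let $\gamma_{jl}(y)$ be the $l$th Taylor coefficient of $z\mapsto r_j(y,\tau z)/(p\sigma^{4j})$. It is $O(\sigma^{10-4j-4l})$, and it vanishes when $j+l\le2$. Thus $\hat r_{ij}=\sum_{l\le k}\gamma_{jl}(Y_i)e_l(N_i)$ is $O(\sigma^{-2})$.

Let $z_u$ and $w_u>0$ be the $k+1$ nodes and weights of Gaussian quadrature for $N(0,1)$, which is exact up to degree $2k+1$. Independently for each $i$, put $\zeta_i=z_u$ with probability
\[
w_u\Big\{1+\sum_{j=1}^k\hat r_{ij}\,\He_j(z_u;1)/j!\Big\}.
\]
These numbers are positive. By orthogonality they sum to one, and $\He_j(\zeta_i;1)$ has conditional mean $\hat r_{ij}$. Set $\xi_i=\sigma^4\zeta_i$ and $v_i=\sigma^8$, so that $\He_j(\xi_i;v_i)=\sigma^{4j}\He_j(\zeta_i;1)$. The marking theorem finishes the proof.
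\end{proof}

\begin{lemma}\label{le:score}
Let $(\nu,a)$ be diffuse and let $\psi$ be a fixed smooth function. Suppose we have, independently, two observations $N(\theta,\sigma^2I)$ and Poisson processes with intensities $\nu$ and $p\nu$. Let $\theta^0$ be known, with $|\ip a{\theta^0}|\le C$ and $|\ip a{\theta-\theta^0}|\le\rho$. Put $u=\psi(\ip a{\theta^0})$ and $u'=\psi'(\ip a{\theta^0})$. Let $A,\Sigma$ be known symmetric matrices with
\[
\Big\|A+\int u'\,aa^\top d\nu\Big\|\le\rho,\qquad\Sigma\succeq\int u^2\,aa^\top d\nu+2c_0I .
\]
Then one can generate, without knowing $\theta$ or $\nu$, a vector $W$ within total variation $1/n$ of
\[
N\Big(\int\psi(\ip a\theta)\,a\,d\nu+A\theta,\ \Sigma\Big).
\]
\end{lemma}

\begin{proof}
Let $x=\ip a{\theta-\theta^0}$. Apply Lemma \ref{le:inject} to one Gaussian observation, centred by $\theta^0$, with
\[
r_1=\psi(\ip a{\theta^0}+x)-u-u'x,\qquad r_j=-\He_j(u+u'x;u^2)\quad(j\ge2).
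\]
These functions qualify because $\He_2(u;u^2)=0$. Index the resulting marked points by $l$, and the points of the process with intensity $\nu$ by $i$. Let $G$ be the other Gaussian observation, and put $\Delta=A+\sum_iu_i'a_ia_i^\top$. Define
\[
W=A\theta^0+\sum_iu_ia_i+\Delta(G-\theta^0)+\sum_l\xi_la_l+N',
\]
where $N'$ is fresh centred Gaussian noise with covariance
\[
\Sigma-\sum_iu_i^2a_ia_i^\top-\sum_lv_la_la_l^\top-\sigma^2\Delta^2 .
\]
By \eqref{eq:bern}, it is likely that $\|\Delta\|\le2\rho$ and that this matrix is positive definite. Given the two point processes, $W$ is Gaussian with mean $A\theta+\sum_i(u_i+u_i'x_i)a_i+\sum_l\xi_la_l$. So, up to negligible error, $W$ is the output of the scheme with $w_0=A\theta$, $\beta_1=\beta_2=0$ and jump measure $\delta_{(u+u'x,\,u^2)}+\Lambda_y$. Up to $\tilde O(\rho^{k+1})$, its first $k$ cumulants are $\psi(\ip a\theta),0,\dots,0$. Use Lemma \ref{le:compare} to compare it with the scheme that has $\beta_1=\psi(\ip a\theta)$, $\beta_2=0$ and no jumps.
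\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{ap:upper}

Fix $r\in(d/2,s)$. We use the standard facts that $H^r$ embeds in a H\"older space and that
\begin{equation}\label{eq:interp}
\|g\|_t\le C\|g\|_0^{1-t/s}\|g\|_s^{t/s},\qquad0\le t\le s .
\end{equation}
Put $\eta_1=\eta/10$ and $\gamma=\log^{-2}n$. Assumption \ref{as:poly} gives $\m_n(Q,Q',\epsilon)\gtrsim n^\kappa$. Since surplus output can be discarded, we may assume $m\ge n^{\kappa/2}$.

\paragraph{Step 1: a known Euclidean structure.}
Let $V$ be the orthogonal complement in $\mathcal H$ of the functions that vanish on a grid of mesh $n^{-C}$. Let $h$ be the projection of $f-1$ on $V$. Then $\dim V=n^{O(1)}$ and $\|h\|_s\le R$. For large $C$, the H\"older embedding gives $\|f-1-h\|_\infty\le n^{-2/\kappa}$. Replacing $f$ by $1+h$ changes both sample laws by $o(1)$ in total variation, and both sides of \eqref{eq:rate} by factors $1+o(1)$. So assume $f=1+h$.

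Let $\mu=nQ_f$. We use $O(\log n)$ \emph{small batches}, with intensity $\gamma\mu$ or less, and one large batch with intensity $(1-\eta_1)\mu$. These are independent Poisson processes, and it is likely that $n$ observations suffice to fill them.

On $V$ put $\|g\|_*^2=\int\bar g^2d\mu+\epsilon^2\|g\|_s^2$. Assumption \ref{as:poly} and \eqref{eq:interp} give
\begin{equation}\label{eq:sup}
\|g\|_\infty\le C\|g\|_r\le\rho\|g\|_* .
\end{equation}
From a first small batch define $\|g\|^2=\gamma^{-1}\sum_i\bar g(Y_i)^2+\epsilon^2\|g\|_s^2$. By \eqref{eq:bern}, it is likely that $\|g\|=(1+o(1))\|g\|_*$ uniformly on $V$. Condition on such a batch, and give $V$ this known norm. Define $a$, $P$ and $J$ by
\[
\ip{a(y)}g=\bar g(y),\qquad\ip g{Pg}=\|g\|_s^2,\qquad J=\int aa^\top d\mu ,
\]
with $P$ symmetric. Then $(\mu,a)$ is diffuse, and $J+\epsilon^2P=I+o(1)$ in operator norm.

\paragraph{Step 2: the population iteration.}
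Choose a smooth $\psi$ with $\psi(x)=1/(1+x)$ for $b/2\le1+x\le2/b$, and with $\psi'$ between two negative constants on $\mathbb R$. Let $\Psi'=\psi$. For $\theta\in V$ and $\lambda\ge\epsilon^2$, define
\[
\Phi_\lambda(\theta)=\int\{\Psi(\bar h)-\Psi(\bar\theta)\}\,d\mu+\frac\lambda2\|\theta\|_s^2,\qquad S(\theta)=\int\psi(\bar\theta)\,a\,d\mu .
\]
For every $Q$, Assumption \ref{as:car} gives $\ip{S(h)}g=n\int\bar g\,dQ=0$ on $V$. So the first term of $\Phi_\lambda$ is nonnegative and comparable to $\ip{\theta-h}{J(\theta-h)}$. Also $\min\Phi_\lambda\le\Phi_\lambda(h)\le\lambda R^2/2$.

Let $A$ be symmetric and within $\rho$ of $-\int\psi'(\ip a{\theta^0})aa^\top d\mu$ for some $\theta^0$, and put $M=A+\lambda P$. Both $M$ and $\nabla^2\Phi_\lambda$ are comparable to $J+\lambda P\succeq I/2$. Hence $\delta M\preceq\nabla^2\Phi_\lambda\preceq\delta^{-1}M$ everywhere, for some $\delta\in(0,1)$ that depends only on $\psi$. The Newton map is
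\[
\mathcal N(\theta)=\theta-M^{-1}\nabla\Phi_\lambda(\theta)=M^{-1}\{S(\theta)+A\theta\}.
\]
Put $\theta^+=(1-\delta)\theta+\delta\mathcal N(\theta)$ and $\mathsf q=\ip{\nabla\Phi_\lambda(\theta)}{M^{-1}\nabla\Phi_\lambda(\theta)}$. The two Hessian bounds give
\begin{equation}\label{eq:descent}
\Phi_\lambda(\theta)-\Phi_\lambda(\theta^+)\ge\delta\mathsf q/2\ge\delta^2\{\Phi_\lambda(\theta)-\min\Phi_\lambda\}.
\end{equation}
Let $\lambda_t=\epsilon^2(1-\delta^2/2)^{t-t_*}$ and $\theta_0=0$. Since $\Phi_\lambda(0)\le Cn$, we can fix $t_*=O(\log n)$ so that $\Phi_{\lambda_0}(0)\le\lambda_0R^2$. Set $\theta_{t+1}=\theta_t^+$, using $\lambda=\lambda_t$ and any admissible $A$. By \eqref{eq:descent} and induction,
\begin{equation}\label{eq:inv}
\Phi_{\lambda_t}(\theta_t)\le\lambda_tR^2,\qquad\text{hence}\qquad\|\theta_t\|_s\le2R\qquad(0\le t\le t_*).
\end{equation}
At $t=t_*$ we have $\lambda=\epsilon^2$. Then \eqref{eq:inv} gives $\|M^{1/2}(\theta_{t_*}-h)\|\le C\epsilon$, and \eqref{eq:descent} gives $\mathsf q\le C\epsilon^2$. Therefore
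\begin{equation}\label{eq:close}
\|M^{1/2}(\mathcal N(\theta_{t_*})-h)\|\le C\epsilon,\qquad\|\theta_{t_*}-h\|_\infty\le\rho,
\end{equation}
where $C$ depends only on $\F$.

\paragraph{Step 3: Gaussian observations of the iterates.}
Let $\sigma_0=\log^3n$. We maintain a vector $G_t$ with law $N(\theta_t,\sigma_0^2I)$, conditionally on the centres $\theta^0$ and matrices $A$ chosen in earlier steps. Under this conditioning $\theta_t$ is fixed. The vector $G_0$ is pure noise.

Split $G_t$ into four independent observations of $\theta_t$. One, called $G'$, has covariance $\sigma_0^2I/(1-\delta)$, and the other three have covariance $\sigma^2I$. Let $\theta^0$ be a point of $\{\theta\in V:\|\theta\|_s\le2R\}$ nearest in supremum norm to the first of those three. By \eqref{eq:sup}, the noise in that observation has standard deviation $O(\sigma\rho)$ at each point. Its $H^s$ norm is likely to be $n^{O(1)}$. A union bound over a polynomial grid, the H\"older embedding and \eqref{eq:inv} show that $\|\theta^0-\theta_t\|_\infty\le\rho$ is likely, after lowering $c$. The exponent is the same for all $t$.

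From a fresh small batch put $A=-\gamma^{-1}\sum_i\psi'(\ip{a_i}{\theta^0})a_ia_i^\top$. By \eqref{eq:bern}, this is likely to be admissible. Condition on $\theta^0$ and $A$.

For $t<t_*$, apply Lemma \ref{le:score} with the two remaining observations of covariance $\sigma^2I$, fresh batches, the intensity $\gamma\mu$, the matrix $\gamma A$ and $\Sigma=I$. Up to error $1/n$, the vector $\gamma^{-1}M^{-1}W$ is Gaussian and independent of $G'$. It has mean $\mathcal N(\theta_t)$ and known covariance at most $C(\log^4n)I$. So $(1-\delta)G'+\delta\gamma^{-1}M^{-1}W$ has mean $\theta_{t+1}$ and covariance at most $\sigma_0^2I$. Add noise to obtain $G_{t+1}$.

For $t=t_*$, put $f_0=1+\theta^0$. By \eqref{eq:close} and \eqref{eq:interp}, $\|f-f_0\|_r\le\rho$. In Lemma \ref{le:score} we now have $u^2=-u'=\bar f_0^{-2}$. It follows that $A=\int u^2aa^\top d\mu+o(1)$ and, uniformly on $V$,
\begin{equation}\label{eq:M}
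\ip g{Mg}=(1+o(1))\{n\I_f^Q(g)+\epsilon^2\|g\|_s^2\}.
\end{equation}
Apply Lemma \ref{le:score} with the large batch, the matrix $(1-\eta_1)A$ and $\Sigma=M$. The covariance condition holds because $M-(1-\eta_1)A\succeq\eta_1M$. The vector $G^*=(1-\eta_1)^{-1}M^{-1}W$ is then Gaussian with mean $\mathcal N(\theta_{t_*})$, and the errors of all steps total $O(n^{-1}\log n)$. By \eqref{eq:close}, at a further cost $C\epsilon$ in total variation we may assume
\[
G^*\sim N\big(h,(1-\eta_1)^{-2}M^{-1}\big).
\]

\paragraph{Step 4: from the Gaussian vector to the target sample.}
Define
\[
\nu=(1+\eta_1)mQ'_{f_0},\qquad\tilde a=a/\bar f_0,\qquad x(y)=\ip{\tilde a(y)}{h-\theta^0}.
\]
The measure $\nu$ is known, and $(1+x)\nu=(1+\eta_1)mQ'_f$. A Poisson process with this last intensity is likely to have at least $m$ points, and $m$ of them chosen in random order are i.i.d.\ from $Q'_f$. So it suffices to generate this process. Since $(1+\eta_1)^3(1-\eta)<(1-\eta_1)^3$, the hypothesis on $m$ and \eqref{eq:M} imply
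\begin{equation}\label{eq:check}
(1+\eta_1)^2\int\ip{\tilde a}g^2d\nu=(1+\eta_1)^3\,m\,\I_{f_0}^{Q'}(g)\le(1-\eta_1)^3\ip g{Mg},\qquad g\in V .
\end{equation}
In particular, $(\nu,\tilde a)$ is diffuse.

\emph{An exponential family.} Let $\vartheta=\sum_{j=1}^k(-1)^{j-1}x^j/j$. Then $e^\vartheta=1+x+O(\rho^{k+1})$, so for large $k$ we may aim at the intensity $e^\vartheta\nu$, at cost $o(1)$. Let $\ell_y$ represent the functional $g\mapsto\bar g(y)/\bar f_0(y)$ in $(V,\|\cdot\|_r)$, and note that $\|\ell_y\|_r\le C$. Let $\mathcal K$ be the space of functions
\[
\phi(y)=\sum_{j=1}^k\ip{\ell_y^{\otimes j}}{T_j}_r,\qquad T_j\in V^{\otimes j},
\]
with the quotient Hilbert norm $|\phi|^2=\min\sum_j\|T_j\|_r^2$. Its dimension is $n^{O(1)}$, and $\|\phi\|_\infty\le C|\phi|$. Taking $T_j$ proportional to $(h-\theta^0)^{\otimes j}$ shows that $\vartheta\in\mathcal K$ and $|\vartheta|\le Cn^{-c'}$, where $c'>0$ does not depend on $k$.

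From now on give $\mathcal K$ the norm $\|\phi\|^2=\int\phi^2d\nu+n^{c'}|\phi|^2$. Let $a'(y)$ represent evaluation at $y$, and let $J'=\int a'a'^\top d\nu\preceq I$. Then $\|a'\|\le Cn^{-c'/2}$, so $(\nu,a')$ is diffuse. Moreover,
\begin{equation}\label{eq:ridge}
\|\vartheta-J'\vartheta\|^2\le\ip\vartheta{(I-J')\vartheta}=n^{c'}|\vartheta|^2\to0 .
\end{equation}
For $\phi\in\mathcal K$, consider a Poisson process $\{Y_i'\}$ with intensity $e^\phi\nu$, together with an independent $N'\sim N(\eta_1\phi,\eta_1I)$. The likelihood ratio to $\phi=0$ is proportional to $\exp\ip\phi{S'}$, where $S'=\sum_ia'(Y_i')+N'$. So $S'$ is sufficient, and the law of $\{Y_i'\}$ given $S'$ is known. It remains to generate $S'$ under $\phi=\vartheta$.

\emph{Its sufficient statistic.} By \eqref{eq:ridge}, we may replace the mean of $N'$ by $\eta_1J'\vartheta=\int\eta_1\vartheta\,a'd\nu$ at cost $o(1)$. Then $S'$ is the output of the scheme on $(\nu,a')$ with $w_0=0$, $\Sigma=\eta_1I$, $\beta_1=\eta_1\vartheta$, $\beta_2=0$ and jump measure $e^\vartheta\delta_{(1,0)}$. Its cumulants are $c_1=\eta_1\vartheta+e^\vartheta$ and $c_j=e^\vartheta$ for $j\ge2$. These are known smooth functions of $x$.

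Split $G^*$ into $G'\sim N(h,(1-\eta_1)^{-3}M^{-1})$ and $G''\sim N(h,\sigma^2I)$. Simulate a Poisson process with intensity $p\nu$. Apply Lemma \ref{le:inject} to it, with the pair $(\nu,\tilde a)$, the observation $G''-\theta^0$, and
\[
r_1=\eta_1\vartheta+e^\vartheta-1-(1+\eta_1)x,\qquad r_2=e^\vartheta-1,\qquad r_j=e^\vartheta\quad(j\ge3).
\]
Consider the scheme on $(\nu,a')$ with these jumps, the same $w_0$ and $\Sigma$, and $\beta_1=1+(1+\eta_1)x$, $\beta_2=1$. By Lemma \ref{le:compare}, its output is within $n^{-2}$ of $S'$.

We can generate this output. The only unknown term in \eqref{eq:scheme} is $B(h-\theta^0)$, where $Bg=(1+\eta_1)\int\ip{\tilde a}g\,a'd\nu$. Substitute $B(G'-\theta^0)$. By the Cauchy--Schwarz inequality and \eqref{eq:check},
\[
\ip\phi{Bg}^2\le\ip\phi{J'\phi}\,(1-\eta_1)^3\ip g{Mg}\qquad(\phi\in\mathcal K,\ g\in V).
\]
So the substitution adds Gaussian noise, independent of the jumps, with known covariance at most $J'$. The covariance required by \eqref{eq:scheme} is $\eta_1I+J'-\sum_lv_la_l'a_l'^\top$, which is likely to exceed $J'$. Add independent noise to make up the difference.

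No instruction has used $f$ or $Q$. The total error is $C\epsilon+o(1)$, with $C$ from \eqref{eq:close}. Since $\epsilon$ is fixed, the theorem follows. \qed

\section{Proofs of Theorem \ref{th:lower} and Corollary \ref{co:two}}

Because $m/(1+\eta/2)>\m_n$, there are $f\in\F$ and $g\in\mathcal H$ with
\[
m\I_f^{Q'}(g)>(1+\eta/2)\{n\I_f^Q(g)+\epsilon^2\|g\|_s^2\}.
\]
Let $f_0=(1-\gamma)f+\gamma$ with $\gamma=b\eta/20$. Then $|f_0/f-1|\le\eta/20$, so the display holds at $f_0$ with $1+\eta/4$ in place of $1+\eta/2$. Scale $g$ so that $m\I_{f_0}^{Q'}(g)=t^2$, where $t=\gamma\epsilon\min(R,1)$. Then $\|g\|_s\le\gamma R$ and $n\I_{f_0}^Q(g)\le t^2/(1+\eta/4)$. Assumption \ref{as:poly} and \eqref{eq:interp} give $\|g\|_\infty\le\rho$. Hence $f_1=f_0+g$ belongs to $\F$.

In either experiment, the log-likelihood ratio is a sum of i.i.d.\ terms $\log(1+\bar g/\bar f_0)$. Under $f_0$, the variable $\bar g/\bar f_0$ is centred and uniformly $o(1)$. If its variances sum to $\tau^2\le1$, the central limit theorem shows that the log-likelihood ratio is asymptotically $N(-\tau^2/2,\tau^2)$. The total variation distance is then $\PP(|N|\le\tau/2)+o(1)$, with $N$ standard normal. So the left side of \eqref{eq:gap} is at least
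\[
\PP\big\{t(1+\eta/4)^{-1/2}<2|N|\le t\big\}-o(1)\ge2c\,\eta^2\epsilon .
\]
By the triangle inequality, that left side is at most twice the error of any converter. This proves Theorem \ref{th:lower}.

The last observation also shows that (i) implies (ii) in Corollary \ref{co:two}. Conversely, assume (ii) and fix $\eta,\epsilon$. Apply (ii) and Theorem \ref{th:lower} with $\eta/4$. For large $n$ this gives $\lfloor(1-\eta/4)m_0\rfloor<(1+\eta/4)\m_n$. Since $\m_n\to\infty$, eventually $(1-\eta)m_0\le(1-\eta/4)\m_n$. By Theorem \ref{th:upper}, the smallest error is eventually at most $C\epsilon$, and $\epsilon$ was arbitrary. \qed

\section{Proof of Theorem \ref{th:rates}}

Write $\I=\I_1^Q$. Since $b\le f\le1/b$,
\[
m_n^*\asymp\inf_{g\in\mathcal H\setminus\{0\}}\frac{n\I(g)+\|g\|_s^2}{\|g\|_0^2},\qquad\I(g)=\E\sum_{y}\frac1{|y|}\Big(\int_yg\Big)^2 .
\]
The sum runs over the cells $y$ cut out by the visits, and covariates are integrated against Lebesgue measure. Assumption \ref{as:poly} follows from the lower bounds below.

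\emph{(a)} Let $G$ be the primitive of $g$ from zero in the $q$ censored coordinates, so that $g=\partial_1\cdots\partial_qG$. Keeping only the cell in which all events have occurred gives $\I(g)\gtrsim\|G\|_0^2$.

Divide the cube into cubes of side $\ell$. Let $\pi$ be the $L^2$ projection of $g$ on piecewise polynomials of degree $\lceil s\rceil$, so that $\|g-\pi\|_0\le C\ell^s\|g\|_s$. Let $\chi_\ell$ consist of a copy of a fixed nonnegative smooth bump inside each small cube. Equivalence of norms on polynomials and integration by parts give
\[
\|\pi\|_0^2\le C\int\chi_\ell\pi^2\le C\|\pi\|_0\big(\ell^{-q}\|G\|_0+\|g-\pi\|_0\big).
\]
Thus $\|g\|_0^2\lesssim\ell^{-2q}\I(g)+\ell^{2s}\|g\|_s^2$. The choice $\ell\asymp n^{-1/(2s+2q)}$ proves the lower bound.

For the upper bound, fix a smooth $\chi\ne0$ supported in $[1/3,2/3]^d$, and put
\[
G_D=D^{-q}\chi\prod_{j\le q}\sin(Dt_j),\qquad g_D=\partial_1\cdots\partial_qG_D .
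\]
For large $D$, $\|g_D\|_0\asymp1$ and $\|g_D\|_s\lesssim D^s$. Each cell integral equals $\pm G_D$ at the inspection point. When it is nonzero, the cell has volume at least $3^{-q}$. So $\I(g_D)\lesssim D^{-2q}$, and we take $D=n^{1/(2s+2q)}$. Both bounds hold for every $s>0$.

\emph{A bound for frequent visits.} In (b) and (c), two times at distance $z$ share a cell with probability at most $e^{-Kz}\le(Kz)^{-2\tau}$, for any $0<\tau\le1/2$. A shared cell has length at least $z$. Put $u=g/f$, and take $\tau$ below the H\"older exponent in the embedding of $H^s$, so that $\|u\|_\tau\le C\|g\|_\tau$. The lost information is the expected within-cell variance of $u$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:dense}
\begin{split}
\int g^2/f-\I_f^Q(g)&\le CK^{-2\tau}\iint\frac{\{u(t)-u(t')\}^2}{|t-t'|^{1+2\tau}}\,dt\,dt'\\
&\le CK^{-2\tau}\|g\|_\tau^2\le\delta\|g\|_0^2+C_\delta K^{-2s}\|g\|_s^2 .
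\end{split}
\end{equation}
The last step uses \eqref{eq:interp} and Young's inequality. It follows that $m_n^*\gtrsim\min(n,K^{2s})$.

\emph{(b)} A randomly selected visit is uniform on $[0,1]$, and discarding the others can only decrease $\I$. So (a) and \eqref{eq:dense} give the lower bound. If $D$ is a multiple of $2\pi K$, then $\sin(Dt)$ takes the same value at all visits of a patient. Every cell average of $g_D$ is then at most $\|\chi'\|_\infty/D$ in absolute value, so $\I(g_D)\lesssim D^{-2}$. Take $D\asymp\max(K,n^{1/(2s+2)})$.

\emph{(c)} Extend $g$ by zero and the visits to the whole line. This can only lengthen the cells, and it keeps their integrals. Cells $(l,l+z]$ have intensity $K^2e^{-Kz}\,dl\,dz$. By Plancherel's identity,
\[
\I(g)\ge\frac1{2\pi}\int|\hat g(\omega)|^2\int_0^\infty K^2e^{-Kz}\frac{2(1-\cos\omega z)}{\omega^2z}\,dz\,d\omega=\frac1{2\pi}\int|\hat g(\omega)|^2w(\omega/K)\,d\omega,
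\]
where $w(z)=z^{-2}\log(1+z^2)$ decreases in $|z|$. Extension by zero is bounded on $H^{1/4}$. So the frequencies $|\omega|>D$ contribute to $\|g\|_0^2$ at most
\[
CD^{-1/2}\|g\|_{1/4}^2\le\tfrac12\|g\|_0^2+CD^{-2s}\|g\|_s^2 .
\]
Therefore $m_n^*\gtrsim\min\{nw(D/K),D^{2s}\}$.

Conversely, $|\bar g_D(y)|\lesssim\min\{1,(D|y|)^{-1}\}$. A cell touching $0$ or $1$ contributes only if its length is at least $1/3$. For $D\ge K$ this gives
\[
\I(g_D)\lesssim D^{-2}+\int_0^\infty K^2e^{-Kz}z\min\{1,(Dz)^{-2}\}\,dz\lesssim w(D/K).
\]
So $m_n^*\lesssim nw(D/K)+D^{2s}$. The two terms balance at $D^{2s+2}\asymp nK^2\log(1+n/K^{2s})$, which proves (c).

\emph{The threshold.} If $K^{2s}/n\to\infty$, then \eqref{eq:dense} gives $\m_n(Q,\ex,\epsilon)\ge(1-o(1))n$ for each $\epsilon$, and Theorem \ref{th:upper} applies. Otherwise $K\lesssim n^{1/(2s)}$ along a subsequence. Choose a multiple $D\asymp n^{1/(2s)}$ of $2\pi K$, with $D/K$ so large that $\I(g_D)\le\|g_D\|_0^2/4$. Then $\m_n(Q,\ex,\epsilon)\le n/4+C\epsilon^2n$, with $C$ independent of $\epsilon$. For small $\epsilon$, Theorem \ref{th:lower} excludes $m=\lfloor0.9n\rfloor$. \qed

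\section{Proofs of Propositions \ref{pr:boot} and \ref{pr:rough}}

Let $\phi\ne0$ be smooth, supported in $(0,1)$, antisymmetric about $1/2$, and nonnegative on the left half. Divide $[0,1]$ into $D$ equal cells, and let $j$ range over those inside $[1/4,3/4]$. For independent uniform signs $\omega_j$, put
\[
f_\omega(t)=1+\tau\sum_j\omega_j\phi(Dt-j),\qquad\tau=cD^{-s}.
\]
For a small constant $c$, all these densities lie in $\F$.

On cell $j$ the distribution function depends only on $\omega_j$, and differs from $t$ by $O(\tau/D)$. So the signs are independent given the data, and they remain so given the output of any converter. The posterior log-odds $L_j$ of $\omega_j$ is a sum of $n$ terms that are i.i.d.\ given $\omega$. Each term is $O(\tau/D)$, is nonzero with probability at most $1/D$, and has mean $O(\tau^2/D^3)$. Put $e_n^2=n\tau^2/D^3$, and suppose $e_n\le1$ and $D\le\sqrt n$. Then $\E|L_j|\le Ce_n$. By Bernstein's inequality, $\max_j|L_j|\le Ce_n\sqrt{\log n}$ with probability tending to one. Finally, $|\E(\omega_j\mid\text{data})|\le|L_j|$.

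\emph{Proposition \ref{pr:boot}.} Choose $D\le\sqrt n$ with $D/n^{1/(2s+3)}\to\infty$ and $m/D^{2s+1/2}\to\infty$. Then $e_n\to0$, so every estimator of $\omega$ gets a fraction $1/2+o_{\PP}(1)$ of the signs wrong.

Let $p_\omega$ and $\hat p$ be the laws on the $2D$ half-cells induced by $f_\omega$ and by the resampling distribution. A sample of size $C\sqrt D/\delta^2$ suffices to test a given law on $2D$ points against all laws at $\ell^1$ distance at least $\delta$, with both error probabilities at most $1/10$ \citep{vv}. Apply this test to $p_\omega$ with $\delta=c'\tau$, for a small constant $c'$. If the converter has error at most $1/10$, the test accepts its output with probability at least $8/10$. Hence $\|\hat p-p_\omega\|_1<c'\tau$ with probability at least $7/10$. Under $p_\omega$, the masses of the two halves of cell $j$ differ by a positive constant times $\omega_j\tau/D$. So on this event, comparing the halves under $\hat p$ recovers nine tenths of the signs. This is a contradiction.

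\emph{Proposition \ref{pr:rough}.} The order of $m_n^*$ was established in the proof of Theorem \ref{th:rates}(a). Take $D=\lfloor n^{\beta'}\rfloor$ with $1/3<\beta'<\min\{1/2,\beta/(2s)\}$, and discard outputs so that $m\le D$. Since $s<1/2$, we still have $m\tau^2\to\infty$. Also $e_n\sqrt{\log n}=o(\tau)$.

For a sample $Z_1,\dots,Z_m$, let $U_j=\sum_i\phi(DZ_i-j)$, and consider the event
\[
\mathcal E=\Big\{\sum_j\omega_jU_j\ge c'm\tau,\quad\sum_jU_j^2\le m^{3/2}\tau\Big\}.
\]
For a genuine sample, the first sum has mean of order $m\tau$ and variance $O(m)$, and the second has mean $O(m)$. So $\PP(\mathcal E)\to1$ for small $c'$.

For a synthetic sample, condition on the data and the output. With probability tending to one, all posterior means are uniformly $o(\tau)$. The first sum then has conditional mean $o(m\tau)$ and conditional variance at most $\sum_jU_j^2$. Chebyshev's inequality gives $\PP(\mathcal E)\le C(m\tau^2)^{-1/2}+o(1)\to0$. The total variation error, averaged over $\omega$, therefore tends to one. \qed

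\end{document}
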